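\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bigo}[1]{\hbox{O}\left(#1\right)}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\risk}{\mathcal{R}}

\begin{document}

\begin{frontmatter}

\title{Nearly Optimal Error Bounds for All Local Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A $k$-local classifier applies an arbitrary function to the $k$ labeled examples nearest to each input. We develop a shift-impute method that validates such classifiers with unlabeled inputs and no withheld labels. For every function and every distance, a pool of $n$ inputs yields an estimate of the error rate with mean squared error $\bigo{\sqrt{(k+\ln n)\ln n}/n}$, on average over the number of inputs that are labeled. The previous bound was $\bigo{k/n}$. We prove that order $\sqrt{k}/n$ cannot be beaten, and that order $k/n$ cannot be beaten without unlabeled inputs. The square-root rate also holds for local classifiers on arbitrary networks.
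\end{abstract}

\end{frontmatter}

\section{Introduction}
A classifier is $k$-local if its prediction for an input is a function of that input and its $k$ nearest labeled examples. Majority vote is one such function. Others weight the votes, or train a separate model on each neighborhood \cite{bottou92}. Network classifiers that consult the labeled neighbors of a node, or neighbors of neighbors, are local in the same sense \cite{macskassy07,sen08}. This paper asks how accurately the error rate of a local classifier can be estimated when every available label has been given to the classifier.

Rogers and Wagner \cite{rogers78} proved that leave-one-out has mean squared error $\bigo{k/n}$ for every $k$-local classifier. The speculate-correct method of Bax, Weng, and Tian \cite{bwt14} gives exponential bounds with range $\bigo{\sqrt{(k+\ln n)/n}}$, which is the same dependence on $k$. Those authors ask about local classifiers beyond nearest neighbors, including network classifiers. (See \cite{li12,bax13} for earlier network bounds.) For majority vote, Devroye and Wagner \cite{devroye79} improved the mean squared error to $\bigo{\sqrt{k}/n}$, and Celisse and Mary-Huard \cite{celisse18} extended that analysis to leave-$p$-out. The improvement uses the fact that majority votes are seldom tied, so it says nothing about other local functions.

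There are also negative results. Nachum, Urbanke, and Weinberger \cite{nachum25} prove lower bounds for cross-validation. Gastpar et al.\ \cite{gastpar23,gastpar24} exhibit learning algorithms whose error cannot be estimated by any method at a chosen sample size. Unlabeled inputs have been used in error bounds to measure the disagreement between two classifiers \cite{kaariainen05,baxle15}. We know of no earlier bound, with or without unlabeled inputs, that improves on $k/n$ for general local classifiers.

We show that the rate for majority vote is available, up to logarithmic factors, for all of them. Suppose there are $n$ inputs, and between one third and two thirds of them are labeled. Averaged over the number of labeled inputs, the best possible worst-case mean squared error is
\be
\Omega\left(\frac{\sqrt{k}}{n}\right) \quad\hbox{and}\quad \bigo{\frac{\sqrt{(k+\ln n)\ln n}}{n}}.
\ee
If the estimate may not use the unlabeled inputs, it is $\Theta(k/n)$. For a network in which each prediction consults at most $d$ nodes, it is $\Omega(\sqrt{d}/n)$ and $\hbox{O}(\sqrt{d\ln n}/n)$. No constant depends on the dimension, the graph, or the local function.

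To see why leave-one-out falls short, divide a network into cliques of $d+1$ nodes, assign labels $\pm1$ by coin flips, and predict each label by the product of the known labels of its neighbors. Within a clique, the leave-one-out predictions are all right or all wrong. So leave-one-out behaves like an average of $n/d$ coin flips, while the actual error rate stays close to one half. Shift-impute proceeds differently. Measuring error as a count of nodes, the steps are:
\begin{enumerate}
\item Shift. Recompute each prediction with a fraction $\sigma$ of the labels hidden, and validate it on the hidden labels. If $\sigma$ is less than $d^{-1/2}$, then a single neighborhood can hardly detect the change, and a likelihood ratio for that neighborhood removes the bias. The variance is about $n/\sigma$.
\item Impute. Score the difference between the original and shifted predictions against imputed labels. At most labeling rates, the labels hidden by the shift change the best imputations by only about $n\sigma$ in total squared distance. Locality should magnify this by at most $d$, for a cost of about $nd\sigma$.
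\end{enumerate}
The costs balance at $\sigma=d^{-1/2}$, where both are $n\sqrt{d}$.

The difficulty is the factor $d$ in Step 2. The best imputations depend on the whole network, so they are not local, and neighborhoods may overlap in any way. Our main tool is a square-function inequality on Gaussian space that recovers the factor $d$ anyway. Two other ingredients are known. One is the description of the best estimate by a conditional variance, used for this problem in \cite{gastpar24}. The other is the pinning lemma \cite{montanari08,raghavendra12}, which says that revealing a random number of variables leaves the rest nearly uncorrelated.

Section \ref{method} sets up the method and proves the inequality. Section \ref{bounds} derives the error bounds, and Section \ref{lower} proves the lower bounds. Section \ref{computation} discusses computation, and Section \ref{conclusion} lists what remains open.

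\section{Shift-Impute} \label{method}
There are $n\geq2$ nodes with fixed, unknown labels $y\in\{-1,1\}^n$. A set $V$ of nodes is labeled, and $y_V$ denotes their labels. Each node $i$ has a neighborhood $N_i$ of at most $d\geq1$ other nodes. A \emph{$d$-local network classifier} predicts $g_i\in\{-1,1\}$ for node $i$, where $g_i$ is any function of $V\cap N_i$ and $y_{V\cap N_i}$. The functions may differ from node to node and may depend on the whole graph. A node may belong to any number of neighborhoods.

Each node joins $V$ independently with probability $p$, which may itself be random. Let
\be
T=\sum_{i\notin V}g_iy_i.
\ee
The classifier errs on $(n-|V|-T)/2$ unlabeled nodes, so our task is to estimate $T$. Define
\be
\risk=\min_{\hat T}\max_y E(\hat T-T)^2,
\ee
where $\hat T$ ranges over functions of $(V,y_V)$. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

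\begin{lem} \label{minimax}
$\risk$ is the maximum of $E\operatorname{Var}(T\mid V,y_V)$ over all prior distributions for $y$, with $y$ independent of $V$.
\end{lem}

\begin{proof}
We may restrict $\hat T$ to values in $[-n,n]$. Then estimates and priors both form compact convex sets of finite dimension. The mean squared error is convex in the estimate and linear in the prior, so the minimax theorem applies. For a given prior, the best estimate is the conditional mean.
\end{proof}

The next lemma handles nodes that belong to many neighborhoods. Let $q=2d+1$. Call a set $U$ of nodes a \emph{layer} if each node belongs to at most $q$ of the sets
\be
A_i=(N_i\cup\{i\})\cap U,\qquad i\in U.
\ee
Note that $|A_i|\leq q$ as well.

\begin{lem} \label{layers}
The nodes can be partitioned into layers $U_0,U_1,\ldots$ with $|U_r|\leq2^{-r}n$.
\end{lem}

\begin{proof}
Let $S_0$ be all nodes. Let $U_r$ be the nodes of $S_r$ that belong to $N_i$ for at most $2d$ nodes $i\in S_r$, and let $S_{r+1}=S_r-U_r$. Counting memberships gives $2d|S_{r+1}|\leq d|S_r|$.
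\end{proof}

Fix a prior and a nonempty layer $U$. To compare labeling rates, draw a standard Gaussian vector $Z\in\mathbb{R}^n$, independent of $y$, and let
\be
V_t(z)=\{l:z_l\leq t\},\qquad V_t=V_t(Z).
\ee
Then $V_t$ has labeling rate $p=\Phi(t)$, where $\Phi$ is the standard normal distribution function. Let $\varphi=\Phi'$. For a set $S$ of nodes, let $m(S)$ and $\Sigma(S)$ be the conditional mean and covariance matrix of $y$ given $y_S$. Define the imputation error
\be
\mu(t)=E\sum_{i\in U}\Sigma_{ii}(V_t)\in[0,|U|].
\ee
The first inequality in (\ref{pin}) below is the pinning lemma \cite{montanari08,raghavendra12}.

\begin{lem} \label{pinning}
For $t\leq t'$,
\be
E\sum_{i\in U}\left(m_i(V_{t'})-m_i(V_t)\right)^2=\mu(t)-\mu(t'), \label{increment}
\ee
and
\be
\varphi(t)\,E\sum_{i,j\in U}\Sigma_{ij}(V_t)^2\leq-\mu'(t)\leq|U|\sqrt{n}. \label{pin}
\ee
\end{lem}

\begin{proof}
Equation \ref{increment} is the orthogonality of martingale increments. Let $\psi(S)=E\sum_{i\in U}\Sigma_{ii}(S)$, so that $\mu(t)=E\psi(V_t)$. Differentiating the product measure gives
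\be
-\mu'(t)=\varphi(t)\sum_jE\left[\psi(V_t-\{j\})-\psi(V_t\cup\{j\})\right].
\ee
For $j\notin S$, let $a_i=m_i(S\cup\{j\})-m_i(S)$. Then $\Sigma_{ij}(S)=E[a_iy_j\mid y_S]$ and $|y_j|=1$, so
\be
\psi(S)-\psi(S\cup\{j\})=E\sum_{i\in U}a_i^2\geq E\sum_{i\in U}\Sigma_{ij}(S)^2.
\ee
Since $\Sigma_{ij}(V_t)=0$ when $j\in V_t$, this proves the first inequality. For the second, write $\mu(t)=E\psi(V_0(Z-t\one))$ and differentiate the Gaussian density. This gives $-\mu'(t)=E[\psi(V_t)\sum_lZ_l]\leq|U|\sqrt{n}$.
\end{proof}

Now we define the shifts. Select $\sigma>0$ with $\sigma^2q\leq1$. For $i\in U$, let $h_i=\sigma\one_{A_i}$, so that $|h_i|\leq1$. Moving from $z$ to $z-h_i$ reveals a few more labels near node $i$. For a function $F$ on $\mathbb{R}^n$, let
\be
\Delta_iF(z)=\ind{|h_i\cdot z|\leq1}\left(F(z)-F(z-h_i)\right).
\ee

If $F$ is not local, then $\Delta_iF$ can be large for every $i$. We prevent this by averaging over a small random motion of the coordinates outside $A_i$. Let $P_i$ be the projection onto the coordinates in $A_i$, and define
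\be
\Omega=\frac1q\sum_{i\in U}\one_{A_i}\one_{A_i}^{\top},\qquad K=\sigma^2\sum_{r\geq1}2^{-r}\Omega^{\circ r},\qquad K_i=(I-P_i)K(I-P_i),
\ee
where $\Omega^{\circ r}$ is the entrywise power. The entries of $\Omega$ are in $[0,1]$, and its entrywise powers are positive semidefinite by the Schur product theorem. Therefore $K_{ll}\leq\sigma^2$ and
\be
\sum_{i\in U}h_ih_i^{\top}=\sigma^2q\,\Omega\preceq2qK,\qquad\sum_{i\in U}P_iKP_i=q\,\Omega\circ K\preceq2qK. \label{kernel}
\ee
With $\zeta$ an independent standard Gaussian vector, let
\be
z^{(i)}=e^{-K_i}z+(I-e^{-2K_i})^{1/2}\zeta,\qquad Q_iF(z)=E_\zeta F(z^{(i)}),\qquad B_i=Q_i\Delta_i.
\ee
The map from $z$ to $z^{(i)}$ preserves the Gaussian distribution. It fixes the coordinates in $A_i$ and those outside $U$, so it fixes all coordinates in $N_i\cup\{i\}$. The covariance matrix of $Z^{(i)}-Z$ is $2(I-e^{-K_i})\preceq2K_i$, so
\be
\operatorname{Var}(Z^{(i)}_l-Z_l)\leq2\sigma^2\quad\hbox{for every }l. \label{small}
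\ee

Write $\|F\|^2=E|F(Z)|^2$, using the Euclidean norm for vectors and the Frobenius norm for matrices. We use the following standard facts about polynomials on Gaussian space \cite[Chapter 1]{nualart06}. The adjoint of the gradient is $\nabla^*u=z\cdot u-\operatorname{div}u$, and
\be
\|\nabla^*u\|^2=\|u\|^2+E\tr\left((\nabla u)^2\right), \label{divergence}
\ee
where $\nabla u$ is the Jacobian matrix. The operators $L=\nabla^*K\nabla$ and $L_i=\nabla^*K_i\nabla$ are symmetric and nonnegative, and they do not increase degree. Mehler's formula states that $Q_i=e^{-L_i}$.

\begin{thm} \label{square}
For every square-integrable $F$,
\be
\sum_{i\in U}\|B_iF\|^2\leq144\,q\,\|F\|^2.
\ee
\end{thm}

\begin{proof}
For $s\in[0,1]$ and a function $u\geq0$, a change of variables gives
\begin{align}
E\left[\ind{|h_i\cdot Z|\leq1}u(Z-sh_i)\right]
&=E\left[\ind{|h_i\cdot(Z+sh_i)|\leq1}e^{-sh_i\cdot Z-s^2|h_i|^2/2}u(Z)\right]\nonumber\\
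&\leq e^{3/2}Eu(Z)\leq5Eu(Z).
\end{align}
So $\|\Delta_iF\|\leq4\|F\|$. Since $Q_i$ is a contraction, $B_i$ is bounded, and it suffices to treat polynomials $F$. Writing $F(z)-F(z-h_i)$ as an integral of $h_i\cdot\nabla F$ also gives $\|\Delta_iF\|^2\leq5\|h_i\cdot\nabla F\|^2$. By (\ref{kernel}), every polynomial satisfies
\be
\sum_i\|\Delta_iF\|^2\leq10q\,\|K^{1/2}\nabla F\|^2. \label{poincare}
\ee

Let $H=(1+L)^{-1}F$ and $W=K^{1/2}\nabla H$. Then $\|W\|^2=\langle H,LH\rangle\leq\|F\|^2$. By (\ref{divergence}),
\be
\|K\nabla H\|^2+\|K^{1/2}(\nabla^2H)K^{1/2}\|^2=\|LH\|^2\leq\|F\|^2. \label{second}
\ee
For each $i$, split $F=H+LH$ as
\be
F=H+\nabla^*(P_iK\nabla H)+\nabla^*\left((I-P_i)K^{1/2}W\right).
\ee
We bound the effect of $B_i$ on each part.

For the first part, (\ref{poincare}) gives $\sum_i\|B_iH\|^2\leq10q\|F\|^2$.

For the second part, let $X_i=K^{1/2}(\nabla^2H)P_iK^{1/2}$. Then
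\be
\tr\left((P_iK\nabla^2H)^2\right)=\tr(X_i^2)\leq\tr(X_iX_i^{\top})=\tr\left(K^{1/2}(\nabla^2H)P_iKP_i(\nabla^2H)K^{1/2}\right).
\ee
Apply (\ref{divergence}) and sum over $i$, using $\sum_iP_i\preceq qI$, (\ref{kernel}), and (\ref{second}):
\be
\sum_i\|\nabla^*(P_iK\nabla H)\|^2\leq q\|K\nabla H\|^2+2q\|K^{1/2}(\nabla^2H)K^{1/2}\|^2\leq2q\|F\|^2.
\ee
Since $B_i$ has norm at most four, this part contributes at most $32q\|F\|^2$.

The third part differentiates only outside $A_i$, and $\Delta_i$ acts only inside $A_i$. So
\be
B_i\nabla^*\left((I-P_i)K^{1/2}W\right)=Q_i\nabla^*\left((I-P_i)K^{1/2}\Delta_iW\right).
\ee
For any polynomial $\phi$, the inner product of $\phi$ with the right side is $\langle K^{1/2}(I-P_i)\nabla Q_i\phi,\Delta_iW\rangle$, and
\be
\|K^{1/2}(I-P_i)\nabla Q_i\phi\|^2=\langle\phi,L_ie^{-2L_i}\phi\rangle\leq\|\phi\|^2.
\ee
So the right side has norm at most $\|\Delta_iW\|$. Apply (\ref{poincare}) to each coordinate of $W$, then (\ref{second}), to get $\sum_i\|\Delta_iW\|^2\leq10q\|F\|^2$.

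The theorem follows from the triangle inequality, because $2\sqrt{10}+\sqrt{32}<12$.
\end{proof}

Resampling everything outside $A_i$ would give a similar inequality more easily, but it would move the labeled set too far for imputation to help. Theorem \ref{square} obtains the factor $q$ while moving each coordinate by only about $\sigma$.

\section{Error Bounds for Local Classifiers} \label{bounds}
Keep the prior and the layer fixed. Let $|t|\leq1$, and select
\be
\lambda=\sqrt{40\ln n},\qquad0<\sigma\leq\frac{1}{\lambda\sqrt{q}},\qquad\rho=(\lambda+1)\sigma<1.
\ee
Let $g_i(S)$ be the prediction for node $i$ when the labeled set is $S$. Define
\be
f_i(z)=\ind{z_i>t}\,g_i(V_t(z)),\qquad G(z)=\sum_{i\in U}f_i(z)\left(y_i-m_i(V_t(z))\right).
\ee
Then $G(Z)$ is the error that the conditional mean makes on this layer's share of $T$, and $|G|\leq2n$. For each fixed $z$,
\be
E\left[G(z)\,a\right]=0\quad\hbox{whenever $a$ is a function of }y_{V_t(z)}. \label{orth}
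\ee
Let $v=E\,G(Z)^2$. By (\ref{orth}), $v=\sum_iE[f_i(Z)y_iG(Z)]$. Split this as $v=v_I+v_{II}$, where
\begin{align}
v_I&=\sum_{i\in U}E\left[f_i(Z)y_i\,G(Z-h_i)\right],\\
v_{II}&=\sum_{i\in U}E\left[f_i(Z)y_i\left(G(Z)-G(Z-h_i)\right)\right].
\end{align}
The shift step bounds $v_I$.

\begin{lem} \label{shift}
$|v_I|\leq C\sqrt{v|U|/\sigma}$.
\end{lem}

\begin{proof}
Let $\omega(x)=e^{-\sigma x-\sigma^2/2}$ and $V'=V_t(Z+\sigma\one_U)\subseteq V_t$. Then $f_i(Z+h_i)=\ind{Z_i>t-\sigma}g_i(V')$. Changing variables separately in each term,
\be
v_I=E\Big[G(Z)\sum_{i\in U}\ind{Z_i>t-\sigma}\,g_i(V')y_i\prod_{l\in A_i}\omega(Z_l)\Big].
\ee
Define
\be
\beta(x)=\omega(x)\ind{x>t-\sigma}-\frac{1-\Phi(t)}{\Phi(t)-\Phi(t-\sigma)}\ind{t-\sigma<x\leq t}.
\ee
The second term is nonzero only at labeled nodes. So, by (\ref{orth}),
\be
v_I=E\Big[G(Z)\sum_{i\in U}Y_i\Big],\qquad Y_i=\beta(Z_i)\,g_i(V')y_i\prod_{l\in A_i-\{i\}}\omega(Z_l).
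\ee
Both terms of $\beta$ have mean $1-\Phi(t)$. Also, $E(\omega-1)^2=e^{\sigma^2}-1$, and $|\omega-1|\leq C\sigma$ on $(t-\sigma,t]$. Hence
\be
E\beta=0,\qquad E\beta^2\leq C/\sigma,\qquad|E\beta\omega|=|E\beta(\omega-1)|\leq C\sigma.
\ee

Condition on $y$. Since $E\omega^2=e^{\sigma^2}$ and $\sigma^2q\leq1$, we have $EY_i^2\leq C/\sigma$. For $i\neq j$, the product $Y_iY_j$ is zero unless $i,j\notin V'$. So we may replace $V'$ by $V'-\{i,j\}$, which is independent of $Z_i$ and $Z_j$. Integrating over $Z_i$ then gives a factor $E\beta=0$ if $i\notin A_j$, and a factor $E\beta\omega$ otherwise. The same holds for $Z_j$. The remaining factors have mean absolute value at most $e^{\sigma^2q}$. Therefore
\be
E\Big(\sum_iY_i\Big)^2\leq C|U|/\sigma+C|U|q\sigma^2\leq C|U|/\sigma.
\ee
Now apply the Cauchy-Schwarz inequality.
\end{proof}

The impute step bounds $v_{II}$. Let $\kappa=\mu(t-\rho)-\mu(t+\rho)$.

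\begin{lem} \label{impute}
$|v_{II}|\leq C\sqrt{q\kappa(v+1)}+C\sqrt{q|U|\,|\mu'(t+\rho)|}+C$.
\end{lem}

\begin{proof}
Define a truncated version of $B_i$:
\be
\tilde B_iF(z)=E_\zeta\left[\ind{\|z^{(i)}-z\|_\infty\leq\lambda\sigma}\,\Delta_iF(z^{(i)})\right].
\ee
By $|h_i|\leq1/\lambda$ and (\ref{small}),
\be
\Pr\{|h_i\cdot Z|>1\}\leq2n^{-20},\qquad\Pr\{\|Z^{(i)}-Z\|_\infty>\lambda\sigma\}\leq2n^{-9}. \label{tails}
\ee
Since $f_i(Z)=f_i(Z^{(i)})$ and $Z^{(i)}$ is standard Gaussian, $E[f_iy_i\Delta_iG]=E[f_iy_iB_iG]$. Together with (\ref{tails}) and $|G|\leq2n$, this gives
\be
\Big|v_{II}-\sum_{i\in U}E[f_iy_i\tilde B_iG]\Big|\leq C. \label{truncate}
\ee
Theorem \ref{square}, applied for each value of $y$, and (\ref{tails}) give
\be
\sum_{i\in U}E(\tilde B_iF)^2\leq288q\,EF^2+1\quad\hbox{whenever }|F|\leq2n. \label{tsquare}
\ee

Let $V^\pm=V_{t\pm\rho}$, and let $m^\pm$ and $\Sigma^\pm$ be the corresponding means and covariances. Condition on $Z=z$. The value $\tilde B_iG(z)$ is a signed average of values $G(z')$, with weights that do not depend on $y$. Every $z'$ in that average has $\|z'-z\|_\infty\leq\rho$, and has $z'_l\leq z_l$ for $l\in N_i$. So
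\be
V^-\cup(V_t(z)\cap N_i)\subseteq V_t(z')\subseteq V^+. \label{sandwich}
\ee
Write
\be
y_i=m_i^-+(m_i^+-m_i^-)+(y_i-m_i^+),
\ee
and substitute each part for $y_i$ in (\ref{truncate}).

By the first inclusion in (\ref{sandwich}), $f_i(z)m_i^-$ is a function of $y_{V_t(z')}$. So the first part contributes zero, by (\ref{orth}).

For the second part, use the Cauchy-Schwarz inequality, (\ref{increment}), and (\ref{tsquare}) with $F=G$:
\be
\Big|\sum_iE[f_i(m_i^+-m_i^-)\tilde B_iG]\Big|\leq C\sqrt{q\kappa(v+1)}.
\ee

By the second inclusion in (\ref{sandwich}), every $f_j(z')$ and $m_j(V_t(z'))$ is a function of $y_{V^+}$. So $\tilde B_iG$ is $\sum_j(\tilde B_if_j)y_j$ plus a function of $y_{V^+}$, and its coefficients are functions of $y_{V^+}$. Conditioning on $y_{V^+}$, the third part contributes
\be
\sum_{i,j\in U}E\left[f_i\,(\tilde B_if_j)\,\Sigma^+_{ij}\right].
\ee
Use (\ref{tsquare}) with $F=f_j$ to get $\sum_{i,j}E(\tilde B_if_j)^2\leq Cq|U|$. Use (\ref{pin}) and $|t+\rho|\leq2$ to get $\sum_{i,j}E(\Sigma^+_{ij})^2\leq C|\mu'(t+\rho)|$. The Cauchy-Schwarz inequality completes the proof.
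\end{proof}

\begin{lem} \label{combined}
\be
v\leq C\left(\frac{|U|}{\sigma}+q\left(\mu(t-\rho)-\mu(t+\rho)\right)+\sqrt{q|U|\,|\mu'(t+\rho)|}\right).
\ee
\end{lem}

\begin{proof}
Add Lemmas \ref{shift} and \ref{impute}. Use $C\sqrt{ax}\leq x/4+C^2a$ with $x=v$ and with $x=v+1$, and move $v/2$ to the left. The constant terms are absorbed by $|U|/\sigma\geq1$.
\end{proof}

We can now state the main results. The theorem is for networks, and the corollary is for examples drawn i.i.d.

\begin{thm} \label{main}
Let $p$ be uniform on $[1/4,3/4]$. For every $d$-local network classifier, there is an estimate $\hat T(V,y_V)$ such that, for every labeling $y$,
\be
E\left(\frac{\hat T-T}{n}\right)^2\leq C\,\frac{\sqrt{d\ln n}}{n}.
\ee
For each fixed $p\in[1/4,3/4]$, the same holds with the right side multiplied by $n^{1/4}$.
\end{thm}

\begin{proof}
Fix a prior and a layer, and let $\sigma=1/(\lambda\sqrt{q})$, so that $\rho\leq2/\sqrt{q}$. The variable $t=\Phi^{-1}(p)$ lies in $[-1,1]$ and has density at most one. Since $\mu$ is nonincreasing with values in $[0,|U|]$,
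\be
E_t\left[\mu(t-\rho)-\mu(t+\rho)\right]\leq2\rho|U|,\qquad E_t|\mu'(t+\rho)|\leq|U|.
\ee
By Lemma \ref{combined} and Jensen's inequality, $E_tv\leq C\lambda\sqrt{q}\,|U|$.

The error $T-E[T\mid V,y_V]$ is the sum of the errors $G$ for the layers from Lemma \ref{layers}. So
\be
\sqrt{E\operatorname{Var}(T\mid V,y_V)}\leq\sum_{r\geq0}\sqrt{C\lambda\sqrt{q}\,2^{-r}n}\leq C\sqrt{\lambda\sqrt{q}\,n}.
\ee
This holds for every prior, so Lemma \ref{minimax} proves the first claim.

For fixed $p$, let $\sigma=1/(\lambda\sqrt{q}\,n^{1/4})$ and use $|\mu'|\leq|U|\sqrt{n}$ from (\ref{pin}). Each term in Lemma \ref{combined} is then at most $C\lambda\sqrt{q}\,n^{1/4}|U|$. Sum over layers as before.
\end{proof}

Now draw $n\geq3$ examples i.i.d.\ from a distribution $D$, and reveal the labels of the first $s$. Fix a $k$-local rule with $k\leq n/3$: a measurable function of an input and its $k$ nearest labeled examples. Any measurable function of two inputs may serve as the distance. Break ties by attaching an independent uniform number to each input, as in \cite{devroye79}. Let $p^*_s$ be the out-of-sample error rate of the classifier that uses all $s$ labeled examples.

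\begin{cor} \label{iid}
Let $s$ be uniform on the integers in $[n/3,2n/3]$. For every $k$-local rule, there is an estimate $\hat p_s$, based on the $s$ labeled examples and the $n-s$ unlabeled inputs, such that for every $D$,
\be
E(\hat p_s-p^*_s)^2\leq C\,\frac{\sqrt{(k+\ln n)\ln n}}{n}.
\ee
\end{cor}

\begin{proof}
First choose the labeled set $V$ as in Theorem \ref{main}, and condition on the inputs. Let $d=\min(n-1,\lceil8k+128\ln n\rceil)$, and let $N_i$ be the $d$ other inputs nearest to input $i$. Let $g_i$ be the rule's prediction if $|V\cap N_i|\geq k$, and one otherwise. This is a $d$-local network classifier. Let $\hat T$ be its estimate from Theorem \ref{main}. There are finitely many network classifiers on $n$ nodes, so $\hat T$ is measurable in the inputs.

If $d=n-1$, then the network classifier agrees with the rule on all unlabeled inputs whenever $|V|\geq k$. Otherwise, Hoeffding's inequality gives $\Pr\{|V\cap N_i|<k\}\leq e^{-d/32}\leq n^{-4}$. So replacing $T$ by the corresponding sum for the rule adds at most $C$ to the mean squared error.

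For each $s\in[n/3,2n/3]$,
\be
\Pr\{|V|=s\}=\frac{2}{n+1}\Pr\{1/4\leq\operatorname{Beta}(s+1,n-s+1)\leq3/4\}\geq\frac{c}{n}.
\ee
So the bound of Theorem \ref{main} holds, with a larger constant, when $|V|$ is uniform on this range. Given $|V|=s$, the experiment is the one in the corollary with the examples randomly renumbered, and the estimate can do that renumbering itself. Let $\hat p_s=\frac12-\hat T/(2(n-s))$. The $n-s\geq n/3$ unlabeled examples are independent of the classifier, so its error rate on them differs from $p^*_s$ by at most $1/n$ in mean square.
\end{proof}

By Markov's inequality, for each $D$ the bound also holds for at least $99\%$ of the individual sizes $s$, with $100C$ in place of $C$.

\section{Lower Bounds} \label{lower}
The hard classifiers predict with a single feature, chosen because the data leave its value in doubt. The next lemma says that such a feature can have an advantage of order $d^{-1/4}$ after about $d$ examples. Its proof is in \ref{features}.

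\begin{lem} \label{undecided}
Let $d\geq1$, and let $\nu$ be a random sample size with $E\nu\leq2d$. There are a finite set of features, a number $\gamma\geq cd^{-1/4}$, and a prior over distributions of examples $(x,y)$, with these properties:
\begin{enumerate}
\item Under each distribution, the features $x_b$ are independent fair signs, and each $E[x_by]$ is zero or $\gamma$. Call feature $b$ \emph{true} if it is $\gamma$.
\item With probability at least $c$, after $\nu$ labeled examples some feature is \emph{undecided}: its posterior probability of being true is in $[0.05,0.95]$.
\end{enumerate}
\end{lem}

\begin{thm} \label{sqrtlower}
In the setting of Theorem \ref{main}, for each $1\leq d<n$, some $d$-local network classifier has $\risk/n^2\geq c\sqrt{d}/n$. In the setting of Corollary \ref{iid}, for each $1\leq k\leq n/3$, there is a $k$-local rule for which every estimate has mean squared error at least $c\sqrt{k}/n$ under some $D$. This holds even if the input distribution is known.
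\end{thm}

\begin{proof}
For bounded $d$, use a constant classifier and independent fair labels. For bounded $k$, use a constant classifier, whose error rate is an unknown Bernoulli mean. So assume that $d$ and $k$ exceed a large constant.

Consider a clique of $d+1$ nodes, with $\nu$ of them labeled and $u$ unlabeled. Draw a distribution from the prior in Lemma \ref{undecided}, and then draw an example for each node. Predict with the first undecided feature $b$, or predict one if there is none. Let $\theta$ indicate that $b$ is true. Given the distribution and the labeled examples, $T$ has mean $u\gamma\theta$ and variance at most $d+1$.

The unlabeled inputs carry no information about $\theta$, so its posterior variance is at least $0.04$. Also, $\Pr\{u<d/8\}\leq e^{-d/32}$. So every estimate has
\be
E(\hat T-T)^2\geq c\gamma^2d^2-(d+1)\geq cd^{3/2}.
\ee
Fix values of the $d+1$ inputs for which the best estimate does no better than this. That defines a $d$-local classifier and a prior on the clique's labels. Take $\lfloor n/(d+1)\rfloor$ independent copies, and give any remaining nodes known labels and constant predictions. Conditional variances add over the copies, so Lemma \ref{minimax} gives $\risk\geq cn\sqrt{d}$.

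For i.i.d.\ examples, use $\lceil2n/k\rceil$ equally likely cells, with distance zero within a cell and one between cells. The number $\nu$ of labeled examples in a cell has conditional mean at most $k/3$ given $s$, so $\Pr\{\nu\geq k\}\leq e^{-ck}$. Give each cell an independent distribution from Lemma \ref{undecided}, with $d=k$. If $\nu<k$, then the $k$ nearest examples include the whole cell, and the rule predicts with the cell's first undecided feature if there is one. In all other cases it predicts one. Each cell contributes at least $c\gamma^2(k/n)^2$ to the expected posterior variance of $p^*_s$, and the cells are independent given the data. The total is at least $c\sqrt{k}/n$.
\end{proof}

The unlabeled inputs in Corollary \ref{iid} are necessary. The following proof adapts the parity example of Gastpar et al.\ \cite{gastpar23} so that it applies in every cell and at every sample size.

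\begin{thm} \label{linearlower}
For each $1\leq k\leq n/3$, there are a $k$-local rule and a prior over $D$ such that, for every $s\leq2n/3$, every estimate based only on the labeled examples has $E(\hat p_s-p^*_s)^2\geq ck/n$.
\end{thm}

\begin{proof}
Use the same cells. For each cell and each $r\in\{0,\ldots,k-1\}$, draw an independent fair bit $\theta_r$ and a uniform vector $w_r\in\mathbb{F}_2^r$. An example in the cell has a fair label $y$. Its input contains a uniform $a\in\mathbb{F}_2^k$ and signs $x_0,\ldots,x_{k-1}$. Let $a^{r}$ be the first $r$ coordinates of $a$. If $\theta_r=1$, then $x_r=y(-1)^{w_r\cdot a^r}$. If $\theta_r=0$, then $x_r$ is an independent fair sign.

Call a cell good if it has $r<k$ labeled examples and their vectors $a^r$ are linearly independent. This has probability at least $\frac23\prod_{j\geq1}(1-2^{-j})>0.19$. In a good cell, the rule finds the unique $\hat w$ with $x_ry=(-1)^{\hat w\cdot a^r}$ on those examples, and it predicts $x_r(-1)^{\hat w\cdot a^r}$. Elsewhere it predicts one.

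The error rate in a good cell is zero if $\theta_r=1$ and one half if $\theta_r=0$. In both cases, the observed values of $x_r$ are independent fair signs given the rest of the data. So the cell's error rate has posterior variance $1/16$. Weighting by the squared cell probabilities and adding over cells gives $ck/n$.
\end{proof}

So the rate of Rogers and Wagner \cite{rogers78} is optimal among all estimates that use only the labeled examples.

\section{Computation} \label{computation}
The Gaussian variables and the layers appear only in the proofs. The estimate itself solves the finite convex program that defines $\risk$. That program depends on the classifier and the sampling scheme, but not on the unknown labels.

One way to solve it is by multiplicative weights \cite{freund99}. Keep a prior over labelings $y$, initially uniform. In each round, form the conditional mean of $T$ under the current prior, then increase the weight of each labeling exponentially in the mean squared error of that estimate. Return the average of the estimates. There are $2^n$ labelings and each mean squared error is at most $4n^2$, so after $n^3$ rounds the worst-case mean squared error is at most $\risk+Cn$. This preserves Theorem \ref{main}, but it takes time exponential in $n$. We do not have a polynomial-time method that achieves the bound.

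\section{Conclusion} \label{conclusion}
With unlabeled inputs, and on average over the number of labels, the worst-case mean squared error for validating a $k$-local classifier has order
\be
\sqrt{k}/n,
\ee
up to logarithmic factors. Without unlabeled inputs, it has order $k/n$. The upper bound does not require the local function to be stable, symmetric, or monotone.

Our bounds control mean squared error, so they give PAC bounds through Chebyshev's inequality. They are not exponential, as the speculate-correct bounds are. It would be interesting to find the best dependence on the failure probability, and to remove the logarithmic factors.

The average over labeling rates enters only through $\mu'$, which can be large when a few more labels reveal a great deal about the whole network. For a fixed rate, Theorem \ref{main} improves on $d/n$ only when $d$ exceeds about $\sqrt{n}\ln n$. We do not know the optimal rate for a fixed $p$.

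Finally, the proof uses the best imputation under the least favorable prior. A simpler imputation might have the properties needed in Lemma \ref{impute}, and that could lead to an efficient estimate.

\appendix

\section{Proof of Lemma \ref{undecided}} \label{features}
Let $J=\lfloor\sqrt{d}\rfloor$, $R=1000\sqrt{d}$, $M=\lceil e^{3R/4}\rceil$, and $\alpha=(2J)^{-1/2}$. Use $2J$ groups of $M+1$ features. In each group $j$, choose a true feature $a_j$ uniformly at random, and call the others decoys. Let the features be independent fair signs, and let
\be
E[y\mid x]=\frac12\sin\Big(\alpha\sum_jx_{a_j}\Big).
\ee
Decoys are uncorrelated with $y$, and true features have correlation
\be
\gamma=\frac12\sin\alpha\,\cos^{2J-1}\alpha\geq\alpha/5.
\ee
Changing one $a_j$ changes $E[y\mid x]$ by at most $\alpha$. So the Kullback-Leibler divergence between the two distributions is at most their $\chi^2$ divergence, which is at most $\frac43\alpha^2\leq1/J$.

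Give each feature $b$ an independent mark $\tau_b\in[0,R]$. True features have uniform marks, and decoys have marks with density proportional to $e^\tau$. Given the marks, the $a_j$ are independent, and $\Pr\{a_j=b\}$ is proportional to $e^{-\tau_b}$.

Let $\pi^{(r)}_b$ be the probability that $b$ is true, given the marks, the $\nu$ examples, and $a_1,\ldots,a_r$. We will find an $r$ such that, with probability at least $c$, some feature is undecided under $\pi^{(r)}$. Fixing suitable values of the marks and of $a_1,\ldots,a_r$ then gives the required prior.

The vectors $\pi^{(r)}$ form a martingale with $|\pi^{(r)}|^2\leq2J$. So some $r<J$ has
\be
E|\pi^{(r+1)}-\pi^{(r)}|^2\leq2. \label{step}
\ee
If either $\pi^{(r)}$ or $\pi^{(r+1)}$ has an undecided feature with probability at least $0.1$, then we are done. Assume that neither does.

Write $\pi=\pi^{(r)}$, $a=a_{r+1}$, and $\tau=\tau_a$. The mark $\tau$ is uniform on $[0,R]$ and independent of the true features, the other marks, and the examples. Let $\pi^1$ and $\pi^0$ be the posterior probabilities when we also condition on feature $a$ being true and being a decoy, respectively. Then $\pi^1=\pi^{(r+1)}$, neither $\pi^0$ nor $\pi^1$ depends on $\tau$, and
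\be
\pi=(1-\pi_a)\pi^0+\pi_a\pi^1,\qquad\frac{\pi_a}{1-\pi_a}=e^{\Gamma-\tau},\qquad\Gamma=\Gamma_0+\ell. \label{odds}
\ee
Here $\Gamma_0=-\ln\sum_be^{-\tau_b}$, with the sum over the decoys in group $r+1$, and $\ell$ is the log likelihood ratio of the examples for $a$ being true against $a$ being a decoy. Neither depends on $\tau$.

Since marks are at most $R$, we have $\Gamma_0\leq R/4$. Since $Ee^{-\Gamma_0}=MR/(e^R-1)\leq4Re^{-R/4}$, we have $\Pr\{\Gamma_0<R/8\}<0.01$. By convexity of the Kullback-Leibler divergence, $E\ell\leq E\nu/J\leq4\sqrt{d}$. Since $Ee^{-\ell}\leq1$, the negative part of $\ell$ has mean at most one. So $E|\ell|\leq6\sqrt{d}$ and $\Pr\{|\ell|>R/8\}<0.05$. Therefore
\be
\Pr\{0\leq\Gamma\leq3R/8\}\geq0.9.
\ee

By this bound, our assumption, and (\ref{step}), the following all hold with probability at least $0.45-0.3=0.15$:
\begin{enumerate}
\item $0\leq\Gamma\leq3R/8$ and $\tau\geq R/2$.
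\item Neither $\pi$ nor $\pi^1$ has an undecided feature.
\item $|\pi^1-\pi|^2\leq20$.
\end{enumerate}
In that case $\pi_a<0.01$, so $|\pi^0_b-\pi_b|<0.01$ for all $b$. Also, at most $\lfloor20/0.81\rfloor=24$ features have $\pi_b$ and $\pi^1_b$ on opposite sides of $[0.05,0.95]$.

Let $\mathcal{E}$ be the event that $0\leq\Gamma\leq3R/8$ and that, for all but at most $24$ features, $\pi^0_b$ and $\pi^1_b$ are both below $0.06$ or both above $0.94$. We have shown that $\Pr\{\mathcal{E}\}\geq0.15$. This event does not depend on $\tau$. So, with probability at least $0.15/R$, it holds and $\tau\in[\Gamma,\Gamma+1]$. Then (\ref{odds}) shows that $\pi_a\in[1/4,1/2]$, and that at most $24$ features have $\pi_b\in[1/4,1/2]$.

By symmetry, this conclusion has probability at least $0.15/R$ for the true feature of each group $j>r$. There are more than $J$ such groups, and the conclusion holds for at most $24$ of them at once. So some feature is undecided with probability at least
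\be
\frac{0.15J}{24R}\geq c. \qquad\qed
\ee

\end{document}
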